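\documentclass[a4paper,12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage[colorlinks]{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Spec}{Spec}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\HH{{\mathbb H}}
\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\def\X{{\mathbb X}}
\def\Y{{\mathbb Y}}
\def\Ac{{\mathcal A}}
\def\Dc{{\mathcal D}}
\def\Ec{{\mathcal E}}
\def\Gc{{\mathcal G}}
\def\Nc{{\mathcal N}}
\def\Rc{{\mathcal R}}
\def\Zc{{\mathcal Z}}
\def\hS{\widehat{\Sigma}}
\def\eps{\varepsilon}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{question}[thm]{Question}
\newtheorem{definition}[thm]{Definition}
\newtheorem{assumption}[thm]{Assumption}
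\numberwithin{equation}{section}

\title[The empirical $S$-transform]{The Riemann surface of the empirical $S$-transform: ramification and the range of free deconvolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Free deconvolution of a sample covariance matrix through the $S$-transform requires the inversion of a random rational function of very large degree. The inverse lives on a Riemann surface with that many sheets, and the method has to stay on the principal one.

We find where this sheet ends, for a regular population spectrum and general i.i.d.\ entries. In the bulk, inversion is possible down to a distance of order $n^{-1/2}(\log n)^{1/4}$ from the spectrum and no further, with an explicit sharp constant. The ramification points converge to the zeros of a shifted Gaussian analytic function, and the highest ones obey an explicit Poisson law. For white noise, the radius of convergence of the deconvolved $S$-transform is $\sqrt{n/p}-n^{-1/3+o(1)}$.
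\end{abstract}

\maketitle
\setcounter{tocdepth}{2}
\hrule
\tableofcontents
\hrule

\section{Introduction}

{\bf Inverting an empirical transform: } Let $\X=\Sigma^{1/2}\Y$ be a $p\times n$ data matrix and let $c=p/n$. Write $\nu$ and $\mu_n$ for the spectral measures of $\Sigma$ and of $\hS=\frac1n\X\X^*$. For a probability measure $\rho$ on $\R_+$, set
$$
G_\rho(z)=\int\frac{\rho(dt)}{z-t},\qquad M_\rho(z)=zG_\rho(z)-1,\qquad
S_\rho(m)=\frac{1+m}{m\,M_\rho^{\langle-1\rangle}(m)} .
$$
The measure $\mu_n$ is close to the free convolution $\mu:=\nu\boxtimes MP_c$ with the Marchenko--Pastur law, and $S_\mu=S_\nu S_{MP_c}$ \cite{V87}. Chhaibi, Gamboa, Kammoun and Velasco \cite{CGKV} therefore estimate $S_\nu$ by
$$T_n:=S_{\mu_n}/S_{MP_c}.$$
They evaluate $T_n$ by lifting paths issued from $m=0$ through the rational map
$$M_n(z):=M_{\mu_n}(z)=\frac1p\sum_{\lambda\in\Spec(\hS)}\frac{\lambda}{z-\lambda}.$$
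They stress that the method depends on understanding the Riemann surface of the inverse map, and that it pays to work near the real line.

The difficulty is that $M_n$ has about $2\min(p,n)$ ramification points, that is, zeros of $M_n'$. Its deterministic equivalent $M:=M_\mu$ has boundedly many off the spectrum, and none when $\Sigma=I$. Nearly all of the ramification is thus created by sampling.

\medskip

{\bf The assumptions: } The deterministic objects $c,\nu,\mu,M$ depend on $n$. Let $E$ be the support of $\mu$ with the point $0$ removed. It is a finite union of intervals, whose endpoints are called edges. For $z$ in the upper half-plane $\HH$, let $w(z)$ be the solution in $\HH$ of the Marchenko--Pastur equation, so that
\begin{equation}\label{eq:MP}
z=w\,\big(1+cM_\nu(w)\big),\qquad M(z)=M_\nu(w(z)).
\end{equation}
We set $w(\bar z)=\overline{w(z)}$. Values at points of $E$ are limits from $\HH$.

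\begin{assumption}\label{ass}
The following hold uniformly in $n$.
\begin{enumerate}
\item The entries of $\Y$ are i.i.d.\ and real, with mean $0$, variance $1$ and bounded moments of every order. The ratio $c$ has a limit in $(0,\infty)\setminus\{1\}$, and $\Spec(\Sigma)$ stays in a compact subset of $(0,\infty)$.
\item The measure $\mu$ is regular in the sense of \cite[Definition 2.7]{KY}. The edges stay apart from each other and from $0$, their images by $w$ stay apart from $\Spec(\Sigma)$, and the density is bounded below on $E$ away from the edges.
\item The function $|M'|$ is bounded below on $E$.
\end{enumerate}
\end{assumption}

This covers white noise. It also covers populations with finitely many fixed eigenvalues in converging positive proportions, for all but finitely many values of $\lim c$. The excluded values are $1$, those at which a gap closes, and those at which a zero of $M_\nu'$ lies on $w(E)$.

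\begin{question}\label{q}
Where are the ramification points of $M_n$, and how close to the spectrum can $M_n$ be inverted before they obstruct the inversion?
\end{question}

Local laws show that $M_n$ approximates $M$ in the bulk almost down to distance $1/n$ from the spectrum. We shall see that the inversion stops much earlier.

\subsection{Reformulation through a transition map}

Introduce
$$\xi_n(z):=\Tr(z-\hS)^{-1}-pG_\mu(z),\qquad a(z):=\frac{pM'(z)}{z}.$$
Then
\begin{equation}\label{eq:basic}
M_n=M+\frac{z\,\xi_n}{p},\qquad \frac{M_n'}{M'}=1+\frac{\xi_n'+\xi_n/z}{a}.
\end{equation}
Since $M$ need not be injective, we use $z$ rather than $m=M(z)$ as a coordinate. The \emph{transition map} $\omega_n$ is the germ at infinity defined by
$$M_n(\omega_n(z))=M(z),\qquad \omega_n(\infty)=\infty .$$
Continuing $\omega_n$ along a path is the same as lifting the image of that path by $M$. Along this image,
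\begin{equation}\label{eq:T}
T_n(m)=S_\nu(m)\,\frac{z}{\omega_n(z)},\qquad m=M(z).
\end{equation}
The second half of Question \ref{q} thus asks how far $\omega_n$ extends as a single-valued function.

Let $\kappa(z)$ be the distance from $z$ to the nearest edge, and put
$$N(z):=n\,\kappa(z)^{3/2},\qquad \ell(z):=n^{-1/2}\kappa(z)^{1/4}.$$
For $x\in E$, there are about $N(x)$ eigenvalues between $x$ and that edge. There is a constant $\tau>0$ such that $|a|\asymp\ell^{-2}$ within distance $2\tau$ of $E$ (Appendix \ref{app:inputs}). As $\xi_n'$ has size $y^{-2}$ at height $y$, Eq.\ \eqref{eq:basic} singles out the height $\ell$.

\subsection{Literature review}

The closest work is \cite{CGKV}. It states without proof that $T_n$ converges at speed $1/n$ near $m=0$, and it locates the ramification points numerically. Transforms of empirical spectra are also inverted in \cite{EK,Ying}, while \cite{ATV} uses subordination at a fixed distance from the real line. We know of no earlier result on the asymptotic position of these ramification points.

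The fluctuations of $\xi_n$ at fixed points are due to Bai and Silverstein \cite{BS}. The Gaussian limit in one mesoscopic window is also known: see \cite{HK} for Wigner matrices and \cite{LSX} for covariance matrices. Theorem \ref{thm:ram}(1) below is close to those results. Our other statements are decided by events of probability about $n^{-1/2}$ in each of about $n^{1/2}$ windows, and need a simultaneous approximation.

Several ideas are borrowed.
\begin{itemize}
\item Couplings with Gaussian analytic functions were built for Gaussian $\beta$-ensembles in \cite{LP}, from the tridiagonal model. Ours comes from a Stein identity, as in \cite{LLW}, and an entropy bound in the spirit of \cite{LNP}.
\item General entries are reached by cumulant interpolation \cite{LyP} and the smooth maximum of \cite{CCK}. The Poisson limit uses the size-bias form of the Chen--Stein method \cite{BHJ}.
\item Rouch\'e's theorem is combined with a local law in \cite{DE} to study rank-one non-Hermitian perturbations. The function inverted there has random residues, and the relevant scale is $n^{-1/3}$.
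\end{itemize}

\subsection{Structure of the paper}

Section \ref{sec:main} states the results. Section \ref{sec:gauss} proves the Gaussian approximation. Section \ref{sec:sheet} determines the principal sheet, and Section \ref{sec:ram} treats the ramification points. The published estimates that we use are listed in Appendix \ref{app:inputs}, and Appendix \ref{app:stein} contains the entropy bound.

\section{Main results}\label{sec:main}

Assumption \ref{ass} is in force throughout. We write $z=x+iy$, and ``w.h.p.''\ means with probability tending to one.

\subsection{Computational aspects}

The boundary of the principal sheet is the curve
$$
y^\sharp(x):=\left(\frac{2x}{p\,|M'(x)|}\right)^{1/2}\big(\log N(x)\big)^{1/4},\qquad x\in E,\quad N(x)>1 .
$$
Fix $\eps\in(0,\frac14)$. Let $\Dc$ be the union of the two sets
\begin{gather*}
\big\{z\in\C\cup\{\infty\}:\ \dist(z,E)>n^\eps\ell(z),\ \dist(z,\{M'=0\})>\eps\big\},\\
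\big\{z:\ x\in E,\ N(x)>n^\eps,\ (1+\eps)y^\sharp(x)<|y|<\tau\big\}.
\end{gather*}

\begin{thm}[The principal sheet]\label{thm:sheet}
Each of the following holds w.h.p.
\begin{enumerate}
\item The transition map is single-valued and holomorphic on $\Dc$. For $z\in\Dc$ with $|z|\le1/\eps$,
$$|\omega_n(z)-z|\le n^{\eps}\,\frac{\sqrt{\kappa(z)}}{n\,\dist(z,E)} .$$
\item Let $J=J_n\subset E$ be a deterministic interval on which $\kappa\asymp|J|$ and $N>n^\eps$. Then $\omega_n$ has no meromorphic extension to
$$\{z:\ x\in J,\ (1-\eps)y^\sharp(x)<y<\tau\}.$$
\item Let $x_0\in E$ satisfy $\kappa(x_0)\ge\eps$, and let $r>0$ be a small enough constant. Continue $M$ from $\HH$ across $E$ near $x_0$, and continue $\omega_n$ downwards along vertical lines. For all $x\in[x_0-r,x_0+r]$ outside a set of measure $o(1)$,
$$\sup_{-r\le y\le0}|\omega_n(x+iy)-x|\le n^{-1/5}.$$
\end{enumerate}
\end{thm}

By \eqref{eq:T}, the relative error of $T_n$ is at most $n^{-1+\eps}$ at macroscopic distance from $E\cup\{0\}$. Part (2) shows that the constant in $y^\sharp$ is sharp, from the bulk to the vicinity of the edges. Part (3) says that a typical lift pushed further stays where it met the spectrum. Hence $T_n$ does not follow the analytic continuation of $S_\nu$ there.

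\begin{corollary}\label{cor:radius}
Let $\Sigma=I$, so that $S_\nu\equiv1$, and let $R_n$ be the radius of convergence of $T_n$ at $0$. For every $\eps>0$, w.h.p.,
$$n^{-1/3-\eps}\ \le\ \sqrt{n/p}-R_n\ \le\ n^{-1/3+\eps}.$$
\end{corollary}

\subsection{Probabilistic aspects}

\subsubsection{The model}
Let $\xi(z)=\int_0^\infty\sqrt{2t}\,e^{itz}\,dB_t$ for $z\in\HH$, where $B$ is a standard complex Brownian motion. This is a hyperbolic Gaussian analytic function \cite{HKPV}, with
$$\E\,\xi(z)\overline{\xi(\zeta)}=\frac{-2}{(z-\bar\zeta)^2},\qquad \E\,\xi(z)\xi(\zeta)=0 .$$
For $x,\vartheta\in\R$ and $s>0$, the function $e^{i\vartheta}s\,\xi(x+s\,\cdot)$ has the same law as $\xi$.

\subsubsection{The statements}
Call a ramification point \emph{spurious} if it lies in $\HH$ within distance $\tau$ of $E$. By Hurwitz's theorem, the other ones in $\HH$ are w.h.p.\ bounded in number and close to the zeros of $M'$.

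\begin{thm}[Ramification points]\label{thm:ram}
\leavevmode
\begin{enumerate}
\item Let $x=x_n\in E$ satisfy $N(x)\ge n^\eps$. The points $|a(x)|^{1/2}(\zeta-x)$, for $\zeta$ spurious, converge in law to the zeros of $1+\xi'$, vaguely on $\HH$. The limit has on average $\frac1{\pi y}e^{-4y^4/3}$ points above height $y$ per unit length.
\item Let $y_n=\eta_n\phi_n$, where $\eta_n>0$ and the functions $\phi_n:\R\to[1/C,C]$ are $C$-Lipschitz. Suppose that
$$\Lambda_n(y_n):=\int_E\exp\Big(-\frac43\,|a(x)|^2\,y_n(x)^4\Big)\frac{dx}{\pi y_n(x)}\ \longrightarrow\ \Lambda\in(0,\infty).$$
Then the number of spurious points above the graph of $y_n$ converges in law to a Poisson variable with mean $\Lambda$.
\end{enumerate}
\end{thm}

Taking $\phi_n=1$ and using monotonicity, we obtain the law of the height $H_n$ of the highest spurious point:
$$
\sup_{y>0}\ \left|\,\P(H_n\le y)-\exp\left(-\frac1{\pi y}\int_Ee^{-\frac43p^2y^4|M'(x)|^2/x^2}dx\right)\right|\longrightarrow0 .
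$$

Both theorems rest on a comparison of $\xi_n$ with $\xi$ over a long strip. Choose a bounded $\kappa_0=\kappa_0(n)$ with $N_0:=n\kappa_0^{3/2}\ge n^\eps$, and put $\ell_0=n^{-1/2}\kappa_0^{1/4}$. For $\delta>0$ let
$$\Rc:=\big\{z:\ x\in E,\ \ \kappa_0\le\kappa(x)\le N_0^\delta\kappa_0,\ \ N_0^{-\delta}\ell_0\le y\le N_0^\delta\ell_0\big\}.$$
For $\Omega\subset\HH$ write $\|g\|_\Omega=\sup_{z\in\Omega}y|g(z)|$.

\begin{definition}
A \emph{pattern of size $j$} is a pair $(\Omega,g)$, where $\Omega\subset\Rc$ is a union of at most $j$ sets of diameter at most $N_0^\delta\ell_0$, and $g:\Omega\to\C$. For a family $\Ac$ of patterns, set $d(h,\Ac)=\inf_{(\Omega,g)\in\Ac}\|h-g\|_\Omega$.
\end{definition}

\begin{thm}[Gaussian approximation]\label{thm:gauss}
There is an absolute constant $\delta>0$ with the following properties.
\begin{enumerate}
\item If $\Y$ is Gaussian, then $\xi_n$ and $\xi$ can be coupled so that $\|\xi_n-\xi\|_\Rc\le N_0^{-2\delta}$ w.h.p.
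\item For general $\Y$ and fixed $j$, uniformly in $s\ge0$ and in deterministic families $\Ac$ of patterns of size $j$,
$$\P\big(d(\xi_n,\Ac)\le s\big)\le\P\big(d(\xi,\Ac)\le s+N_0^{-\delta}\big)+o(1).$$
The same holds with $\xi_n$ and $\xi$ exchanged.
\end{enumerate}
\end{thm}

\subsection{Further comments}
\leavevmode

\medskip

{\bf Two different extremes: } In the bulk, the formula for $\Lambda_n$ puts the highest ramification points at height about $(\frac38\log n)^{1/4}|a|^{-1/2}$. The points that end the principal sheet in our proof are lower by a factor $(2/3)^{1/4}$. They sit at height $y^\sharp/2$, and a large fluctuation of $\xi_n$ moves their critical values to $M(x+iy^\sharp)$.

\medskip

{\bf What is not covered: } Hard edges, cusps and outliers are excluded by Assumption \ref{ass}. Corollary \ref{cor:radius} gives an exponent and not a limit law. We do not describe the ramification at the scale of the eigenvalue spacing.

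\section{Gaussian approximation of Stieltjes transforms}\label{sec:gauss}

The notation $\prec$, which allows for losses $n^{o(1)}$, is recalled in Appendix \ref{app:inputs}. In this section only, $A\lesssim B$ means $A=O(N_0^{C\delta}B)$ with $C$ absolute. This absorbs such losses, because $N_0\ge n^\eps$. We shall use
\begin{equation}\label{eq:scales}
\kappa_0/\ell_0=n\ell_0\sqrt{\kappa_0}=N_0^{1/2}.
\end{equation}

Let $\Zc$ be a maximal $N_0^{-5\delta}\ell_0$-separated subset of $\Rc$, so that $|\Zc|\lesssim N_0^{1/2}$. Put
$$V=(\ell_0\,\xi_n(z))_{z\in\Zc}.$$
By invariance and Gaussian concentration, every box $Q=[x,x+s]\times[s,2s]$ satisfies
\begin{equation}\label{eq:box}
\P(\|\xi\|_Q>t+C)\le e^{-2t^2},\qquad t\ge0,
\end{equation}
since $\re(e^{i\vartheta}y\,\xi(z))$ has variance $\frac14$. Together with \eqref{eq:rigid} and Cauchy's estimate, this controls the derivatives of $\xi$ and $\xi_n$. Hence, w.h.p., replacing either function by its value at the nearest point of $\Zc$ changes it by at most $N_0^{-3\delta}$ in $\|\cdot\|_\Rc$. It suffices to work on $\Zc$.

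\subsection{Proof of Theorem \ref{thm:gauss}(1)}

By rotation invariance we may take $\Sigma$ diagonal. Put $X=\X/\sqrt n$ and
$$R(z)=(z-\hS)^{-1},\qquad D(z)=\big(z-(1+cM(z))\Sigma\big)^{-1}=\frac{w}{z}\,(w-\Sigma)^{-1}.$$
The matrix $D$ is bounded near $E$, and $\xi_n=\Tr(R-D)$.

\medskip

{\bf Step 1: Integration by parts.} Let $B$ be a deterministic diagonal matrix, and let $\Phi$ be a smooth function of $X$ with polynomially bounded derivatives. Write $\langle\cdot,\cdot\rangle$ for the bilinear entrywise pairing. We have $\Tr(B\hS R)=\langle X,BRX\rangle$ and
$$\sum_k\frac{\partial(RX)_{ik}}{\partial X_{ik}}=(n+\Tr\hS R)\,R_{ii}+(\hS R^2)_{ii}.$$
Integrate by parts in $X_{ik}$, which has variance $\Sigma_{ii}/n$. Use $\hS R=zR-1$ and $\Tr\hS R=pM+z\xi_n$, and then replace $B$ by $BD$. With $\widetilde B=B\Sigma D$, the result is
\begin{multline}\label{eq:ibp}
\E\big[\Tr B(R-D)\;\Phi\big]\\
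=\frac1n\,\E\Big[\big(z\xi_n\Tr\widetilde BR+\Tr\widetilde B\hS R^2\big)\Phi+\langle\widetilde BRX,\nabla\Phi\rangle\Big].
\end{multline}

Let $B$ be bounded, let $Z=\Tr B(R-D)$, and take $\Phi=\overline Z$. Then $\nabla\Phi=2\overline{RBR}\,X$. For $z\in\Rc$, and within distance $y/2$ of such points, Appendix \ref{app:inputs} gives
$$|\xi_n|\prec y^{-1},\qquad \tfrac1n|\Tr\widetilde BR|\prec1,\qquad \tfrac1n\|R\|_{HS}^2=\tfrac1{ny}|\im\Tr R|\prec y^{-1}.$$
Also $\|\hS R\|\le C/y$, so the gradient term is at most $\frac C{ny}\|R\|_{HS}^2\prec y^{-2}$. The trace $\frac1n\Tr\widetilde B\hS R^2$ is $\prec y^{-1}$, as $\hS R^2=zR^2-R$. All these variables are deterministically bounded by a power of $n$. Hence $\|Z\|_{L^2}^2\prec y^{-1}\|Z\|_{L^2}+y^{-2}$, that is,
\begin{equation}\label{eq:weighted}
\|\Tr B(R-D)\|_{L^2}\prec 1/y .
\end{equation}

\medskip

{\bf Step 2: A Stein identity.} Fix $z\in\Zc\cup\overline\Zc$ and define
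$$t(\zeta)=\frac\zeta n\Tr\Sigma D(z)R(\zeta),\qquad t_0(\zeta)=\frac\zeta n\Tr\Sigma D(z)D(\zeta),\qquad e=t-t_0 .$$
Partial fractions and \eqref{eq:MP} give
$$t_0(\zeta)=1-\frac{w(z)}z\,\frac{\zeta-z}{w(\zeta)-w(z)},\qquad A:=1-t_0(z)=\frac{w(z)}{z\,w'(z)}.$$
Apply \eqref{eq:ibp} with $B=I$ and $\Phi$ a function of $V$. Since $\nabla\xi_n(\zeta)=2R(\zeta)^2X$, the resolvent identity yields
\begin{equation}\label{eq:stein}
\E[\xi_n(z)\Phi]=\E[r(z)\Phi]+\sum_{\zeta\in\Zc\cup\overline\Zc}\E\Big[\Gamma(z,\zeta)\frac{\partial\Phi}{\partial\xi_n(\zeta)}\Big].
\end{equation}
Here the derivatives are Wirtinger derivatives, and
$$r(z)=\frac{\xi_n(z)e(z)-t'(z)}A,\qquad\Gamma(z,\zeta)=\frac2A\,\partial_\zeta\frac{t(\zeta)-t(z)}{\zeta-z}.$$
Replacing $t$ by $t_0$ turns $\Gamma$ into the covariance of \cite{BS},
$$\Gamma_0(z,\zeta)=\frac{2w'(z)w'(\zeta)}{(w(z)-w(\zeta))^2}-\frac2{(z-\zeta)^2}.$$

\medskip

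{\bf Step 3: The error terms.} Extend $\xi$ by $\xi(\bar z)=\overline{\xi(z)}$, and let $K(z,\zeta)=\E\,\xi(z)\xi(\zeta)$. Thus $K=-2/(z-\zeta)^2$ for points in opposite half-planes, and $K=0$ otherwise. We claim that $|\Gamma_0-K|\le C\kappa_0^{-2}$.

In opposite half-planes, this follows from the bounds \eqref{eq:w} on $w'$ and $\im w$. In the same half-plane, continue $w$ to a disc $\Delta$ centred at $z$ whose radius is a small multiple of $\kappa(z)$. By Koebe's theorem, $w(\Delta)$ contains a disc around $w(z)$ of radius of order $\sqrt{\kappa(z)}$. By \eqref{eq:MP}, $w(\zeta)$ determines $\zeta$, so $w(\zeta)$ is outside that disc when $\zeta\notin\Delta$. This proves the claim for such $\zeta$, and the maximum principle proves it in $\Delta$.

Next, $|A|\asymp\sqrt{\kappa(z)}$, and $\|e(\zeta)\|_{L^2}\lesssim1/(n\ell_0)$ by \eqref{eq:weighted}. Moreover $t_0'(z)/A=w''(z)/2w'(z)=O(1/\kappa_0)$. Cauchy's formula, \eqref{eq:rigid} and \eqref{eq:scales} now give
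$$
\ell_0\|r(z)\|_{L^2}\lesssim N_0^{-1/2},\qquad
\ell_0^2\,\|(\Gamma-K)(z,\zeta)\|_{L^2}\lesssim\frac{N_0^{-1/2}\,\ell_0}{\ell_0+|z-\zeta|}+\frac1{N_0}.
$$
The region $\Rc$ has height $\lesssim\ell_0$, so $\sum_\zeta\ell_0^2(\ell_0+|z-\zeta|)^{-2}\lesssim1$. Therefore
\begin{equation}\label{eq:HS}
\sum_z\E|\ell_0r(z)|^2+\sum_{z,\zeta}\E\big|\ell_0^2(\Gamma-K)(z,\zeta)\big|^2\lesssim N_0^{-1/2}.
\end{equation}

\medskip

{\bf Step 4: The coupling.} Pass to real and imaginary parts in \eqref{eq:stein}. This changes the norms in \eqref{eq:HS} by constant factors, and turns $\ell_0^2K$ into the covariance matrix of $V^\xi=(\ell_0\xi(z))_{z\in\Zc}$. Apply Lemma \ref{lem:entropy} with $\theta=N_0^{-1/10}$, and let $Z_1,Z_2$ be independent standard Gaussian vectors. The relative entropy of $V+\theta Z_1$ with respect to $V^\xi+\theta Z_2$ is $\lesssim N_0^{-1/10}$.

For small $\delta$, Pinsker's inequality lets us couple these two vectors so that they are equal w.h.p. Then $\|V-V^\xi\|_\infty\le\theta\log n$ w.h.p., which proves (1). \qed

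\subsection{Proof of Theorem \ref{thm:gauss}(2)}

By (1), it suffices to compare $\Y$ with a Gaussian matrix.

\medskip

{\bf Step 1: Smoothing.} After discretization, $d(\xi_n,\Ac)$ becomes a function $d(V)$. Group the patterns according to $j$ points of $\Zc$ near their pieces. This writes $d$ as a minimum of at most $n^j$ functions $d_k$. Each of them depends on $\lesssim1$ coordinates and is $N_0^\delta$-Lipschitz for $\|\cdot\|_\infty$.

Mollify each $d_k$ at scale $N_0^{-4\delta}$. Replace the minimum by $-\beta^{-1}\log\sum_ke^{-\beta d_k}$ with $\beta=N_0^{3\delta}$, and compose with a cutoff. The partial derivatives of order $r$ of this smooth minimum, in the variables $d_k$, have absolute sum $O(\beta^{r-1})$. We obtain a function $\Phi$ with
$$\mathbf 1\{d\le s\}\le\Phi\le\mathbf 1\{d\le s+N_0^{-2\delta}\},$$
whose partial derivatives of each order $1\le r\le4$ have absolute sum $\lesssim1$. It remains to show that $\E\Phi(V)$ does not depend on the law of the entries, up to $o(1)$.

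\medskip

{\bf Step 2: Derivatives in one entry.} Let $\Gc=H^{-1}$ and $\Pi$ be as in \eqref{eq:aniso}. Let $\partial$ be the derivative in the entry $(i,k)$ of $\Y/\sqrt n$, where $i$ and $k$ index the two blocks of $H$. Up to a deterministic term, $\xi_n=\partial_z\log\det H$.

We have $\partial\log\det H=2\Gc_{ik}$. By induction, $\partial^r\log\det H$ is a polynomial $P_r$ in $\Gc_{ii},\Gc_{kk},\Gc_{ik}$, which has the parity of $r$ in $\Gc_{ik}$. Thus
$$\partial^r\xi_n(z)=\frac1{2\pi i}\oint_{|\zeta-z|=y/2}\frac{P_r(\Gc(\zeta))-P_r(\Pi(z))}{(\zeta-z)^2}\,d\zeta .$$
Put $\Ec=\Gc(\zeta)-\Pi(z)$. The numerator is a polynomial in $\Ec_{ii},\Ec_{kk},\Ec_{ik}$ without constant term. It has the parity of $r$ in $\Ec_{ik}$, because $\Pi_{ik}=0$. Its coefficients are bounded, deterministic and independent of $k$.

By \eqref{eq:aniso} and \eqref{eq:w}, for deterministic unit vectors $u,v$,
$$|\langle u,\Ec v\rangle|\prec\Psi,\qquad \Psi\lesssim n^{-1/4}.$$
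In particular $|\partial^4\Phi(V)|\lesssim\Psi$, outside an event of probability smaller than any power of $n$. By a resolvent expansion, this bound persists when the entry is moved by at most $n^{-1/3}$.

\medskip

{\bf Step 3: Interpolation.} Let $\Y^t=\sqrt t\,\Y+\sqrt{1-t}\,\Y^0$, with $\Y^0$ Gaussian and independent of $\Y$. Expand in cumulants. The second-order terms cancel, and Step 2 bounds the $pn$ fourth-order remainders, each of which carries a factor $n^{-2}$. So
$$\Big|\frac d{dt}\E\Phi(V)\Big|\lesssim n^{-3/2}\,\Big|\E\sum_{i,k}\partial^3\Phi(V)\Big|+\Psi .$$
Expand $\partial^3\Phi(V)$ by the chain rule. The partial derivatives of $\Phi$ do not depend on $(i,k)$, and every monomial in the entries of the matrices $\Ec$ has an odd number of off-diagonal factors.

A monomial with at least three factors sums to $\prec n^2\Psi^3$. Any other monomial has one off-diagonal factor and at most one diagonal factor. Sum it first over an index which does not appear in a diagonal factor. This sum is $\prec\sqrt n\,\Psi$, so the total is $\prec n^{3/2}\Psi$. Altogether,
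$$\Big|\frac d{dt}\E\Phi(V)\Big|\lesssim n^{1/2}\Psi^3+\Psi\lesssim n^{-1/4},$$
which tends to zero if $\delta$ is small. \qed

\section{The principal sheet}\label{sec:sheet}

\subsection{The largest fluctuation and its shape}

\begin{lemma}\label{lem:max}
For $\eps>0$ and all small enough $\gamma>0$, the following holds w.h.p.\ for $g=\xi_n$ and for $g=\xi$. If $x\in E$, $N(x)\ge n^{\eps/2}$ and $\ell(x)\le y\le n^{2\gamma}\ell(x)$, then
$$y\,|g(x+iy)|\le\frac{1+\eps}2\sqrt{\log N(x)} .$$
\end{lemma}

\begin{proof}
The part of this set where $N(x)\in[N,2N]$ is covered by $O(N^{1/2})$ boxes. By \eqref{eq:box}, $\xi$ violates the bound there, with $\eps/2$ in place of $\eps$, with probability at most $N^{-\eps/2+o(1)}$. Summing over dyadic $N$ settles the case of $\xi$.

For small $\gamma$, the set is covered by boundedly many regions $\Rc$. In each, apply Theorem \ref{thm:gauss}(2) to the one-point patterns which violate the bound.
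\end{proof}

\begin{lemma}\label{lem:profile}
Let $J$ be as in Theorem \ref{thm:sheet}(2), let $\theta\in(0,1)$, and let $\mathcal K\subset\HH$ be compact. Put $s(x)=\theta y^\sharp(x)/2$. Then w.h.p.\ there is a point $x$ in the middle third of $J$ such that
$$\sup_{v\in\mathcal K}\left|\frac{\xi_n(x+s(x)v)}{a(x)s(x)}+\frac{4i}{(v+i)^2}\right|\le C(\log n)^{-1/4}.$$
\end{lemma}

\begin{proof}
By Theorem \ref{thm:gauss}(2), it suffices to treat $\xi$. Let $N=n|J|^{3/2}$ and $0<\gamma<(1-\theta^4)/2$. Take about $N^{1/2-\gamma}$ equally spaced points $x_k$ in the middle third of $J$, and write $s_k=s(x_k)$. The function $g_k(v)=s_k\xi(x_k+s_kv)$ has the law of $\xi$, and Gaussian regression gives
$$g_k(v)=-\frac{4\,g_k(i)}{(v+i)^2}+g_k^\perp(v),$$
with $g_k^\perp$ independent of $g_k(i)$. The number $b_k=a(x_k)s_k^2$ has modulus $\frac{\theta^2}2\sqrt{\log N(x_k)}$. Since $g_k(i)$ has density $\frac2\pi e^{-2|u|^2}$, the event $A_k=\{|g_k(i)-ib_k|\le1\}$ has probability $N^{-\theta^4/2+o(1)}$. The number $Z$ of events $A_k$ which occur therefore has $\E Z\to\infty$.

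For $k\ne l$, the correlation of $g_k(i)$ and $g_l(i)$ is at most $N^{-2\gamma+o(1)}$. Comparing densities gives $\P(A_k\cap A_l)=(1+o(1))\P(A_k)\P(A_l)$ uniformly, so $Z/\E Z\to1$ in probability.

By independence, the expected number of $k$ for which $A_k$ occurs and $\sup_{\mathcal K}|g_k^\perp|>(\log n)^{1/4}$ is $o(\E Z)$. So w.h.p.\ some $A_k$ occurs with $\sup_{\mathcal K}|g_k^\perp|\le(\log n)^{1/4}$. Dividing $g_k$ by $b_k$ gives the claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sheet}}

Take $\gamma<\eps$ small enough for Lemma \ref{lem:max}, and write $d=\dist(z,E)$.

\medskip

{\bf Step 1: Away from the boundary.} Suppose $n^\gamma\ell(z)\le d\le\tau$. Since $\kappa(z)\ge d$, this forces $d\ge n^{-2/3+\gamma}$. Consider a disc centred at $z$ whose radius is a small multiple of $d$. For $\omega$ in this disc, \eqref{eq:M} and \eqref{eq:rigid} give
\begin{equation}\label{eq:rouche}
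|M(\omega)-M(z)|\asymp\frac{|\omega-z|}{\sqrt{\kappa(z)}},\qquad|M_n(\omega)-M(\omega)|\prec\frac1{nd}.
\end{equation}
On the boundary circle, the ratio of the second quantity to the first is $\prec\ell(z)^2/d^2\le n^{-2\gamma}$. By Rouch\'e's theorem, the equation $M_n(\omega)=M(z)$ has exactly one solution in the disc. It is simple, so it depends holomorphically on $z$. Cauchy's estimate also gives
\begin{equation}\label{eq:free}
|M_n'(z)/M'(z)-1|\prec n^{-2\gamma}\qquad\text{when }n^\gamma\ell(z)\le d\le\tau .
\end{equation}

For $d\ge\tau$, the functions $M$ form a normal family with nonconstant limits, and $|M_n-M|\prec1/n$. The same argument applies with discs of small fixed radius, at distance $\eps$ from the zeros of $M'$. Near infinity we use the coordinate $1/z$.

\medskip

{\bf Step 2: Up to the boundary.} Suppose $x\in E$, $N(x)>n^\eps$ and $(1+\eps)y^\sharp(x)\le y\le2n^\gamma\ell(x)$. Then $y=o(\kappa(x))$. On the circle $|\omega-z|=y/2$, we have $\im\omega\ge y/2$ and
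$$|M(\omega)-M(z)|=(1+o(1))\,|M'(x)|\,\frac y2 .$$
On the same circle, Lemma \ref{lem:max} gives
$$|M_n(\omega)-M(\omega)|\le(1+\eps+o(1))\frac{x\sqrt{\log N(x)}}{p\,y}=(1+\eps+o(1))\,|M'(x)|\,\frac{y^\sharp(x)^2}{2y}.$$
The ratio is at most $(1+\eps)^{-1}+o(1)$. So there is again exactly one solution in the disc, and it is simple. Where Step 1 also applies, its disc is contained in this one, so the two solutions agree.

With complex conjugation, this defines $\omega_n$ on $\Dc$. The error bound follows from \eqref{eq:rouche}, which holds in both kinds of disc. This proves (1).

\medskip

{\bf Step 3: A branch point.} Consider
$$f(v)=v-\frac{4i}{(v+i)^2},\qquad f(iu)=i\Big(u+\frac4{(1+u)^2}\Big).$$
The last bracket is increasing for $u\ge1$. At $u=1$ it equals $2$, its derivative vanishes and its second derivative does not. So $f$ has a simple ramification point at $i$, with value $2i$.

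Let $\sigma$ be the path which descends from $4i$ to $(2+\rho)i$ and then turns once around the circle $|v-2i|=\rho$, with $\rho$ small. Lift it through $f$, starting from the solution $iu_0$ of $f=4i$ with $u_0\in(3,4)$. The lift stays in a compact subset of $\HH$ and avoids the zeros of $f'$. The lift of the circle is not closed.

Choose $\theta<1$ and $\rho$ with $\theta(2-\rho)>2(1-\eps)$. Take $x$ and $s=s(x)$ from Lemma \ref{lem:profile}, with $\mathcal K$ a compact neighbourhood of the lift. By \eqref{eq:basic}, uniformly on $\mathcal K$ and on $\sigma$ respectively,
$$\frac{M_n(x+sv)-M(x)}{sM'(x)}=f(v)+o(1),\qquad\frac{M(x+sv)-M(x)}{sM'(x)}=v+o(1).$$
Hence the path $M(x+s\sigma)$ has a lift through $M_n$ which, after rescaling, is uniformly close to the lift above. Its starting point lies within $2s$ of $x+4is$, so it equals $\omega_n(x+4is)$ by the uniqueness in Step 2. Thus $\omega_n$ changes its value after one turn around the circle. The path $x+s\sigma$ lies above the graph of $(1-\eps)y^\sharp$, which proves (2).

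\medskip

{\bf Step 4: Beyond the boundary.} Let $Q$ and $Q'$ be the squares centred at $x_0$ with half-sides $r$ and $2r$. For small $r$, the continuation of $M$ is uniformly bi-Lipschitz on $Q'$ and has negative imaginary part there. Put $h=n^{-9/20}$.

Vertical continuation defines $\omega_n$ on $Q\cap\{y\le h\}$ minus finitely many vertical slits. It is holomorphic and injective there, because $M_n\circ\omega_n=M$. It takes values in $\HH$, because $\im M_n<0$ only on $\HH$. If $\omega\in Q'$ and $\im\omega\ge2h$, then $|M_n(\omega)-M(\omega)|\prec1/(nh)$. This is much smaller than $h$, so $\omega$ is not one of these values.

The image of $\omega_n$ therefore meets $Q'$ in a set of area $O(h)$. Let $\lambda(x)$ be the length of the part inside $Q'$ of the lift of the vertical segment at $x$. By the Cauchy--Schwarz inequality,
$$\int\lambda(x)^2dx\le2r\iint|\omega_n'|^2\,\mathbf 1\{\omega_n\in Q'\}\,dx\,dy=O(h).$$
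So $\lambda(x)\le\frac12n^{-1/5}$ outside a set of measure $O(n^{-1/20})$. Such a lift starts within $2h$ of $x$ and is too short to leave $Q'$. This proves (3). \qed

\subsection{Proof of Corollary \ref{cor:radius}}

We may take $\eps$ small. With $u=\sqrt c\,m$, the inverse of $M$ is $z=1+c+\sqrt c\,(u+1/u)$. It maps $\{|u|<1\}$ conformally onto the complement of $E$. For $|u|\ge\frac12$,
$$\dist(z,E)\asymp(1-|u|)\sqrt{\kappa(z)},\qquad\sqrt{\kappa(z)}\asymp|1-u^2|\ge1-|u| .$$
So $\dist(z,E)/\ell(z)$ is at least of order $\sqrt n\,(1-|u|)^{3/2}$. The disc $|m|\le c^{-1/2}-n^{-1/3+\eps}$ is therefore mapped into $\Dc$. As $M_n(0)=M(0)$ w.h.p., the only zero of $\omega_n$ there is a simple zero at $z=0$. By \eqref{eq:T}, $T_n$ is holomorphic on this disc.

Conversely, take $J$ with $\kappa\asymp|J|\asymp n^{-2/3+\eps}$. On the region of Theorem \ref{thm:sheet}(2), $1-|u|$ is at least of order $\ell/\sqrt\kappa\asymp n^{-1/3-\eps/4}$. If $R_n>c^{-1/2}-n^{-1/3-\eps}$, then $z/T_n(M(z))$ extends $\omega_n$ meromorphically to that region. This is excluded w.h.p. \qed

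\section{The ramification points}\label{sec:ram}

\subsection{Intensity and local limit}

We study the zeros of
$$F:=1+\xi'/a .$$
The covariance of $\xi'$ is $12/(z-\bar\zeta)^4$, so $\E|\xi'(z)|^2=3/(4y^4)$. Put
$$U(z)=\frac43\,|a(z)|^2y^4,\qquad k_\zeta(z)=\Big(\frac{\zeta-\bar\zeta}{z-\bar\zeta}\Big)^4 .$$
The variable $F(z)$ is complex Gaussian with mean $1$ and variance $1/U$. Conditionally on $F(\zeta)=0$, the function $F$ has the law of
\begin{equation}\label{eq:palm}
F_\zeta:=F-F(\zeta)\,\frac{a(\zeta)}a\,k_\zeta .
\end{equation}
We have $k_z'(z)=2i/y$ and $\E|\xi''|^2=5y^{-2}\,\E|\xi'|^2$. Regression gives
\begin{equation}\label{eq:reg}
F'(z)=(F(z)-1)\Big(\frac{2i}y-\frac{a'(z)}{a(z)}\Big)+\frac{Z}{y\sqrt U},
\end{equation}
where $Z$ is a standard complex Gaussian independent of $F(z)$. By the Kac--Rice formula \cite[Chapter 6]{AW}, the zeros have intensity
\begin{equation}\label{eq:intensity}
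\varrho(z)=\frac{Ue^{-U}}\pi\,\E|F_z'(z)|^2=\frac{e^{-U}}{\pi y^2}\Big(1+U\Big|2i-\frac{ya'}a\Big|^2\Big).
\end{equation}
When $a$ is constant, this is exactly $-\partial_y\big(e^{-U}/\pi y\big)$.

\begin{proof}[Proof of Theorem \ref{thm:ram}(1)]
Let $s=|a(x)|^{-1/2}\asymp\ell(x)$. Apply Theorem \ref{thm:gauss}(2) to closed sets of functions on $x+s\mathcal K$, with $\mathcal K\subset\HH$ compact. By the portmanteau theorem, $s\,\xi_n(x+s\,\cdot)$ converges in law to $\xi$, locally uniformly. By \eqref{eq:basic} and rotation invariance, $(M_n'/M')(x+s\,\cdot)$ converges in law to $1+\xi'$. Hurwitz's theorem gives the convergence of the zeros, and \eqref{eq:intensity} with $a=1$ gives their mean number.
\end{proof}

\subsection{Proof of the Poisson law}

We prove Theorem \ref{thm:ram}(2). Write $\eta=\eta_n$, $L=\log n$ and $\alpha=L^{-10}$.

\medskip

{\bf Step 1: Localization.} Let $U_*$ be the minimum over $E$ of $\frac43|a|^2y_n^4$. It is of order $n^2\eta^4$. It is attained at distance of order one from the edges, where this function is $O(U_*)$-Lipschitz. Hence
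$$\frac{e^{-U_*}}{C\eta\,(1+U_*)}\le\Lambda_n(y_n)\le\frac{Ce^{-U_*}}\eta .$$
Since $\Lambda_n(y_n)\asymp1$, it follows that
\begin{equation}\label{eq:level}
U_*\asymp L,\qquad\eta\asymp n^{-1/2}L^{1/4},\qquad e^{-U_*}\le C\eta L .
\end{equation}

Consider a point above the graph of $y_n$ and within distance $\tau$ of $E$. For small $\gamma$, either \eqref{eq:free} applies to it, or Lemma \ref{lem:max} applies on the disc of radius $y/2$ around it. In the second case, Cauchy's estimate gives $|M_n'/M'-1|\le C\sqrt{\kappa(x)}\,\eta^2/y^2$. So there is a constant $C_1$ such that, w.h.p., all the points to be counted lie in
$$B:=\{z:\ x\in E,\ \kappa(x)\ge1/C_1,\ y_n(x)\le y\le C_1\eta\}.$$

On $B$ we have $|a|\asymp n$ and $|a'/a|\le C$. Thus $U=\frac43|a(x)|^2y^4+o(1)\asymp L$. Let $\Nc$ be the number of zeros of $F$ in $B$. Integrating \eqref{eq:intensity} in $y$ gives $\E\Nc\to\Lambda$, provided $C_1$ is large enough for the discarded region to contribute $o(1)$.

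\medskip

{\bf Step 2: Stability.} Call $F$ \emph{stable} if there are disjoint closed discs in $B$ of radius $o(\eta)$, each centred at a simple zero of $F$ and containing no other zero, such that $|F|>\alpha$ on $B$ outside their interiors. We show that $F$ is stable w.h.p.

By Lemma \ref{lem:max}, w.h.p.\ $|F'|\le C/\eta$ and $|F''|\le C/\eta^2$ near $B$. On this event, if $|F(z)|\le\alpha$ at some $z\in B$, then $|F|\le2\alpha$ on a disc around $z$ of area of order $\alpha^2\eta^2$. On the other hand, at any point within $2L\alpha\eta$ of $B$, \eqref{eq:level} gives
$$\P(|F(z)|\le2\alpha)\le C\alpha^2Ue^{-U}\le C\alpha^2\eta L^2 .$$
We apply Markov's inequality to the area of two random sets.

First, the $2L\alpha\eta$-neighbourhood of $\partial B$ has area $O(L\alpha\eta)$. So the probability that $|F|\le\alpha$ at a point of $B$ within $L\alpha\eta$ of $\partial B$ is $O(\alpha L^3)+o(1)=o(1)$.

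Second, by \eqref{eq:reg}, the conditional probability that $|F'(z)|\le\frac3{2y}$ given $|F(z)|\le2\alpha$ is at most $e^{-U/9}$. The area of $B$ is $O(\eta)$. So the probability that $|F|\le\alpha$ and $|F'|\le1/y$ at the same point of $B$ is $O(L^2e^{-U_*/9})+o(1)=o(1)$.

Outside these events, Taylor's formula and Rouch\'e's theorem show that each point of $B$ with $|F|\le\alpha$ is within $C\alpha\eta$ of a zero in $B$. They also show that these zeros are simple and at mutual distance at least $\eta/C$. The discs of radius $2C\alpha\eta$ around them prove stability.

\medskip

{\bf Step 3: Adding one zero.} Let $\Nc_\zeta$ be the number of zeros of $F_\zeta$ in $B$. For a bounded function $\psi$, the weighted Kac--Rice formula reads
$$\E[\Nc\,\psi(\Nc)]=\int_B\varrho(\zeta)\;\E\left[\frac{|F_\zeta'(\zeta)|^2}{\E|F_\zeta'(\zeta)|^2}\,\psi(\Nc_\zeta)\right]d^2\zeta .$$
By \eqref{eq:reg}, the weight tends to $1$ in $L^1$, uniformly in $\zeta\in B$. We claim that $\Nc_\zeta=\Nc+1$ w.h.p., also uniformly.

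Let $Q$ be the rectangle $|x-\re\zeta|\le2L^3\eta$, $\frac12\inf y_n\le y\le2C_1\eta$. It is covered by $O(L^3)$ boxes. By \eqref{eq:box} and Cauchy's estimate, w.h.p.\ $|F-1|\le C\sqrt{\log L/L}$ on $Q$. So $F$ has no zero in $Q$, and by \eqref{eq:palm}, $F_\zeta=1-k_\zeta+o(1)$ there.

The zeros of $1-k_\zeta$ are the four points $\bar\zeta+i^j(\zeta-\bar\zeta)$, and only $\zeta$ lies in the closed upper half-plane. Hence $|1-k_\zeta|$ is bounded below on $\partial Q$. By Rouch\'e's theorem, $\zeta$ is the only zero of $F_\zeta$ in $Q$.

At points of $B$ with $|x-\re\zeta|\ge L^3\eta$, we have $|F_\zeta-F|\le CL^{-12}<\alpha$. By stability, $F$ and $F_\zeta$ have equally many zeros there. This proves the claim.

Consequently $\E[\Nc\psi(\Nc)]-\Lambda\,\E\psi(\Nc+1)\to0$. For indicator functions, this says $k\,\P(\Nc=k)-\Lambda\,\P(\Nc=k-1)\to0$. As $\E\Nc$ is bounded, $\Nc$ converges to the Poisson law with mean $\Lambda$.

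\medskip

{\bf Step 4: Return to the matrix.} Let $\Nc_n$ be the number of zeros of $M_n'$ in $B$, and fix $j\ge1$. We apply Theorem \ref{thm:gauss}(2) with $\kappa_0=1/(2C_1)$. The sets $\Omega$ will be unions of at most $j$ discs centred in $B$, with radius $\frac12\inf y_n$. For holomorphic $g$ put $F[g]=1+(g'+g/z)/a$, so that $F[\xi_n]=M_n'/M'$.

If $\|g-h\|_\Omega\le2N_0^{-\delta}$, then $F[g]-F[h]=o(\alpha)$ on the discs of half the radius. Also, w.h.p.\ $F[\xi]-F=o(\alpha)$ on $B$.

Let $\Ac$ consist of the holomorphic patterns for which $F[g]$ vanishes at the centres with total multiplicity at least $j$. If $\Nc_n\ge j$, then $d(\xi_n,\Ac)=0$. If $d(\xi,\Ac)\le N_0^{-\delta}$, then stability and Rouch\'e's theorem give $\Nc\ge j$, outside an event of probability $o(1)$. Hence
$$\P(\Nc_n\ge j)\le\P(\Nc\ge j)+o(1).$$

Conversely, consider the realizations of $\xi$ for which $F$ is stable, $|F[\xi]-F|\le\alpha/2$ on $B$, and $\Nc\ge j$. Let $\Ac'$ consist of their restrictions to discs centred at $j$ of the zeros. If $d(\xi_n,\Ac')\le N_0^{-\delta}$, then $\Nc_n\ge j$ by Rouch\'e's theorem. This gives the reverse inequality, so $\Nc_n$ and $\Nc$ have the same limit law. \qed

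\appendix

\section{Generalities on local laws}\label{app:inputs}

We write $A\prec B$ if $\P(|A|>n^\gamma B)\le n^{-k}$ for all fixed $\gamma,k>0$ and all large $n$. The facts below hold under Assumption \ref{ass}, uniformly over laws of the entries with given moment bounds.

\medskip

{\bf The deterministic equivalent. } The edges are the values of $w\mapsto w(1+cM_\nu(w))$ at nondegenerate real critical points. By \cite{SC} and \cite[Appendix A]{KY}, in a fixed neighbourhood of $E$,
\begin{equation}\label{eq:w}
\begin{gathered}
|w|\asymp\dist(w,\Spec\Sigma)\asymp1,\qquad|w'|\asymp\kappa^{-1/2},\\
|\im w|\asymp\kappa^{1/2}\quad\text{if }\re z\in E .
\end{gathered}
\end{equation}
Around $x\in E$, local inversion of \eqref{eq:MP} continues $w$ univalently from $\HH$ to a disc of radius of order $\kappa(x)$, with the same bound on $w'$.

The function $M_\nu'\circ w$ is bounded away from zero on $E$. Near the edges this holds because $M_\nu'(w)=-\int t\,(w-t)^{-2}\nu(dt)$ and $w$ is almost real. Elsewhere it is Assumption \ref{ass}(3). So there is $\tau>0$ such that, within distance $2\tau$ of $E$,
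\begin{equation}\label{eq:M}
|M'|\asymp\kappa^{-1/2},\qquad|M''/M'|\le C/\kappa .
\end{equation}

\medskip

{\bf Rigidity. } By \cite[Theorem 3.12]{KY}, the $k$-th eigenvalue counted from the nearest edge is at distance $\prec k^{-1/3}n^{-2/3}$ from the corresponding quantile of $\mu$. Hence the distribution functions of $p\mu_n$ and $p\mu$ differ by $\prec1$, and they agree outside a neighbourhood of $E$ of size $\prec n^{-2/3}$. Integration by parts gives, for any fixed $\gamma>0$ and simultaneously for all $z$ with $\dist(z,E)\ge n^{-2/3+\gamma}$,
\begin{equation}\label{eq:rigid}
|\xi_n(z)|\prec\frac1{(1+|z|)\dist(z,E)} .
\end{equation}

\medskip

{\bf The anisotropic law. } Let
$$H(z)=\begin{pmatrix}-\Sigma^{-1}&\Y/\sqrt n\\ \Y^*/\sqrt n&-z\end{pmatrix},\qquad
\Pi(z)=\diag\Big(-w\,\Sigma(w-\Sigma)^{-1},\ -w^{-1}I_n\Big).$$
The upper left block of $H^{-1}$ is $-z\,\Sigma^{1/2}(z-\hS)^{-1}\Sigma^{1/2}$. By \cite[Theorem 3.6]{KY}, for deterministic unit vectors $u,v$ and for $z$ near $E$ with $y\ge n^{-1+\gamma}$,
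\begin{equation}\label{eq:aniso}
\big|\langle u,(H(z)^{-1}-\Pi(z))v\rangle\big|\prec\sqrt{\frac{\im w(z)}{ny}}+\frac1{ny}.
\end{equation}

\section{From a Stein identity to relative entropy}\label{app:stein}

\begin{lemma}\label{lem:entropy}
Let $V,r$ be square-integrable random vectors in $\R^d$ and let $\Gamma$ be a square-integrable random matrix. Suppose that
$$\E[V\varphi(V)]=\E[r\,\varphi(V)]+\E[\Gamma\,\nabla\varphi(V)]\qquad\text{for all }\varphi\in C_c^\infty(\R^d).$$
Let $K$ be a deterministic positive semidefinite matrix, let $\theta>0$, and let $Z$ be an independent standard Gaussian vector. Then the relative entropy of $V+\theta Z$ with respect to $\Nc(0,K+\theta^2I)$ is at most
$$\frac{\E|r|^2}{2\theta^2}+\frac{\E\|\Gamma-K\|_{HS}^2}{2\theta^4}.$$
\end{lemma}

\begin{proof}
Put $W=V+\theta Z$, $K_\theta=K+\theta^2I$ and $b=r+\theta^{-1}(\Gamma-K)Z$. The hypothesis and integration by parts in $Z$ give
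$$\E[W\varphi(W)]=\E[K_\theta\nabla\varphi(W)]+\E[b\,\varphi(W)].$$
Let $q$ be the density of $W$ with respect to $\Nc(0,K_\theta)$, which is smooth and positive. The last identity says that $K_\theta\nabla\log q(W)=\E[b\mid W]$. By the Gaussian logarithmic Sobolev inequality, the relative entropy is at most
$$\tfrac12\,\E\big|K_\theta^{1/2}\nabla\log q(W)\big|^2\le\frac{\E|b|^2}{2\theta^2}.$$
Finally, $\E|b|^2=\E|r|^2+\theta^{-2}\,\E\|\Gamma-K\|_{HS}^2$.
\end{proof}

\end{document}
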